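# Envelope Size in Lattice-based Minimum Error Rate Training: A Counterexample and Short Proofs of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattice-based Minimum Error Rate Training (MERT) computes the envelope of the path costs in a directed acyclic graph whose arc costs are affine in one parameter. The main theorem of (Macherey et al., 2008) asserts that this envelope has no more segments than the graph has arcs. That theorem is false, so no proof of it at full strength can be given. Its failure already follows from the superpolynomial lower bound of (Carstensen, 1983). In this paper, we give a counterexample with 56 arcs and at least 64 segments that can be checked by hand. We then give a short proof of the superpolynomial lower bound, based on one substitution in a quadratic polynomial. Together with an upper bound, it shows that the largest envelope on $N$ nodes, with unrestricted real coefficients, has $N^{(1/4+o(1))\log_2 N}$ segments. The original bound does hold for series-parallel lattices, and for lattices without parallel arcs whose paths have at most four arcs.

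## 1 Introduction

MERT tunes a linear translation model by exact line searches (Och, 2003). Along a search direction, the cost of each hypothesis is an affine function of the step size $\gamma$, and the search must find the hypotheses that win as $\gamma$ varies. When hypotheses are stored in a lattice, the number of winners governs the running time.

Formally, a *lattice* is a directed acyclic graph $G=(V,E)$, $E\subseteq V\times V$, with a unique source $s$ and a unique sink $t\ne s$. Each arc $\varepsilon$ has a cost $c_\varepsilon(\gamma)=a_\varepsilon\gamma+b_\varepsilon$ with real coefficients. The envelope

$$\mathrm{Env}_G(\gamma)=\min_{\pi:\,s\to t}\ \sum_{\varepsilon\in\pi}c_\varepsilon(\gamma)$$

is concave and piecewise linear. We write $\mathrm{seg}(G)$ for the number of its maximal linear segments. The *depth* of $G$ is the largest number of arcs on a path. Logarithms are to base 2.

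The theorem in Section 4 of (Macherey et al., 2008) bounds the number of cost-minimizing paths, with ties counted once, by $|E|$. In our notation, it claims that every lattice satisfies

$$\mathrm{seg}(G)\le |E|. \tag{1}$$

Its corollary claims the stronger bound $|E|-|V|+2$.

**Both claims are false.** We therefore cannot offer a simpler proof of (1). We offer a short refutation and proofs of the bounds that replace it. The order of growth $N^{\Theta(\log N)}$ is classical. Our contributions are the small counterexample, a simpler proof of the lower bound, and the constant $1/4$ in the exponent.

Section 2 presents the counterexample and locates the error in the published argument. Sections 3 and 4 prove the lower and upper bounds. Section 5 collects conditions under which envelopes are small. Earlier work is credited in Section 6, and Section 7 summarizes the results.

## 2 Envelopes on a Small Lattice

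We use two elementary observations.

1. A path that is the unique minimizer at some $\gamma$ remains so nearby, and no other path has the same cost function. Distinct unique minimizers therefore give distinct segments. Our lower bounds count only such paths, so they hold under any convention for ties.
2. If two envelopes have $p$ and $q$ segments, their sum has at most $p+q-1$, since each of its breakpoints comes from a summand. Their minimum has at most $p+q$, since it is the minimum of $p+q$ lines.

**Theorem 1:** *There is a lattice of depth 5 with 18 nodes and 56 arcs in which 64 different paths are unique minimizers.*

**Proof:** Place four layers between $s$ and $t$, each with nodes labeled $0,1,2,3$. Join $s$ to all of the first layer, consecutive layers completely, and all of the last layer to $t$. This gives $4+3\cdot16+4=56$ arcs. A path is a quadruple of labels $(x,y,z,x')$. Put $P(x)=320x(16x+15-2\gamma)$ and assign the following costs, all affine in $\gamma$:

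| arc | cost |
|---|---|
| $s\to x$ | $P(x)$ |
| $x\to y$ | $(16x+4y)^2-2\gamma(16x+4y)$ |
| $y\to z$ | $8yz+z^2-2\gamma z$ |
| $z\to x'$ | $32zx'$ |
| $x'\to t$ | $P(x')$ |

The cost of the path is then

$$(16x+4y+z-\gamma)^2+32z(x'-x)+P(x)+P(x')-\gamma^2. \tag{2}$$

Fix $\gamma\in\{0,\dots,63\}$, and let $d=\lfloor\gamma/16\rfloor$ and $C=2P(d)-\gamma^2$. The difference

$$P(x+1)-P(x)=320(32x+31-2\gamma)$$

is at most $-320$ for $x<d$ and at least $320$ for $x\ge d$. Hence $P(x)\ge P(d)+320$ for $x\ne d$.

Since $32z(x'-x)\ge-288$, a path with $x\ne d$ or $x'\ne d$ costs more than $C$. A path with $x=x'=d$ costs $C+(16d+4y+z-\gamma)^2$. The unique minimizer is therefore $(d,y,z,d)$, where $d,y,z$ are the base-4 digits of $\gamma$. These 64 paths are distinct. □

The published proof cuts $G$ in two and rejoins the parts at a single articulation point. It asserts that the resulting graph $G'$ has no fewer cost-minimizing paths than $G$. This is the step that fails.

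To see this, cut our lattice between its second and third layers. In the left part, each second-layer node has four ways in and four ways out. By Observation 2, that part has at most $4\cdot7=28$ segments. The right part has only 16 paths. Thus $\mathrm{seg}(G')\le43$, whereas $\mathrm{seg}(G)\ge64$.

## 3 Lower Bound for Size of Envelopes

In the example, a large penalty makes two distant layers agree on the leading digit of $\gamma$. We now apply this device repeatedly, working with polynomials in place of graphs.

A *chain form* is a real polynomial $Q(x_1,\dots,x_L,\gamma)$ of total degree at most 2 that has no monomial $x_ix_j$ with $|i-j|>1$. It defines costs on the lattice with $L$ layers, each labeled by $W=\{0,\dots,w-1\}$ and joined as in Theorem 1:

- Monomials containing no $x_i$ are dropped, since they are equal for all paths.
- Every other monomial is charged to the arcs entering the layer of its highest-indexed variable.
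- Arcs into $t$ cost zero.

These costs are affine in $\gamma$, and the cost-minimizing paths are exactly the minimizers of $Q(\cdot,\gamma)$ on $W^L$.

**Theorem 2:** *For all integers $n\ge1$ and $k\ge0$, there is a lattice with $2^k$ layers of $(k+1)n$ nodes between $s$ and $t$ in which $n^{k+1}$ different paths are unique minimizers.*

**Proof:** Let $w=(k+1)n$. For $h=0,\dots,k$, we construct a chain form with $L=2^h$ whose minimizers on $W^L$ at $\gamma=0,\dots,n^{h+1}-1$ are unique, pairwise distinct, and have all entries below $(h+1)n$. For $h=0$, take $(x_1-\gamma)^2$.

Given such a form $Q$ for some $h<k$, put $T=n^{h+1}$. Absorbing each product $x_ix_{i+1}$ into a square, write

$$Q=\sum_{i<L}c_i(x_{i+1}-x_i)^2+\sum_{i\le L}q_i(x_i,\gamma)$$

with constants $c_i$ and polynomials $q_i$ of degree at most 2. Give each $x_i$ a partner $y_i$, abbreviate $\delta_i=\gamma-T(y_i-x_i)$, and set

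$$Q'=\sum_{\substack{i<L\\ i\text{ odd}}}c_i(y_{i+1}-y_i)^2+\sum_{\substack{i<L\\ i\text{ even}}}c_i(x_{i+1}-x_i)^2+\sum_{i\le L}q_i(x_i,\delta_i)+K\sum_{i\le L}(2\delta_i-T+1)^2. \tag{3}$$

This is a chain form in the variable order $x_1,y_1,y_2,x_2,x_3,y_3,y_4,x_4,\dots$

Let $\gamma=Td+r$ with integers $0\le d<n$ and $0\le r<T$. Each $\delta_i$ is congruent to $r$ modulo $T$. Hence $|2\delta_i-T+1|$ is at most $T-1$ if $\delta_i=r$, and at least $T+1$ otherwise. The last sum in (3) is thus minimal exactly when

$$y_i=x_i+d\quad\text{for all } i. \tag{4}$$

Such points exist in $W^{2L}$ because $d<w$. Only finitely many points and values of $\gamma$ are involved, so one sufficiently large $K$ forces every minimizer to satisfy (4).

Under (4), $Q'$ equals $Q(x,r)$ plus a term independent of $x$. Let $x^*$ be the unique minimizer of $Q(\cdot,r)$. The entries $y_i^*=x_i^*+d$ are below $(h+2)n\le w$, so $(x^*,y^*)$ is the unique minimizer of $Q'$. It determines both $r$ and $d$. The $nT$ minimizers are therefore distinct. □

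Each step doubles the number of layers and multiplies the number of minimizers by $n$. For fixed $k$, the lattice has $O(n^2)$ arcs and at least $n^{k+1}$ segments. Hence no polynomial in $|E|$ can replace the right-hand side of (1).

## 4 Upper Bound for Size of Envelopes

We bound the number of segments by giving each one a short description. Let $N=|V|$ and $T=\mathrm{seg}(G)$, and number the nodes $1,\dots,N$ in topological order. Compare paths with the same endpoints first by cost, and then lexicographically by node sequence.

Choose points $\gamma_1<\dots<\gamma_T$, one in the interior of each segment, and let $\pi_j$ be the best $s$–$t$ path at $\gamma_j$. The cost of $\pi_j$ agrees with the envelope on the $j$th segment, so these paths are distinct.

Every subpath of a best path is best between its own endpoints, since otherwise replacing it would improve the whole path. Moreover, the values of $\gamma$ at which one $u$–$v$ path beats another form an interval. So do the values at which it beats all others. This gives the following property.

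> (∗) If $a\le b<j$, the paths $\pi_a$ and $\pi_j$ share a subpath from $u$ to $v$, and $\pi_b$ visits $u$ and $v$, then $\pi_b$ contains that subpath too.

Fix $j$. A *search* on $\pi_j$ maintains a set $X$ of its nodes and a subpath $\sigma$ with both ends in $X$. Call $\pi_a$ a *rival* if $a<j$ and $\pi_a$ visits all of $X$. The invariant is that no rival contains $\sigma$. Initially $X=\{s,t\}$ and $\sigma=\pi_j$.

A *query* adds an inner node $z$ of $\sigma$ to $X$ and splits $\sigma$ at $z$. At least one of the two parts lies in no remaining rival. Indeed, if each part lay in such a rival, then by (∗) the later of these rivals would contain all of $\sigma$. We keep a part that lies in no rival, taking the left one if both qualify.

The search ends when $\sigma$ is a single arc. Its *record* lists the queried nodes, each with the side that was kept.

**Lemma:** *The record of a finished search determines $j$, however the queries were chosen.*

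**Proof:** The record determines $X$ and the final arc. By the invariant, $j$ is the least index whose path contains both. □

**Theorem 3:** *A lattice with $N$ nodes and depth at most $D$ satisfies $\mathrm{seg}(G)\le(2N)^{\lceil\log D\rceil}$.*

**Proof:** Always query a middle node of $\sigma$. At most $\lceil\log D\rceil$ queries are needed. Pad each record to this length with blanks. An entry has at most $2(N-2)+1\le2N$ possible values, and the Lemma applies. □

Theorems 2 and 3 suffice for the order of growth $N^{\Theta(\log N)}$. To obtain the constant in the exponent, we use the fact that a long path admits many different searches. We need one standard result on search trees.

**Fact** (Gilbert and Moore, 1959): *If $p_0,\dots,p_M>0$ have sum at most 1, there is a binary search tree with keys $1,\dots,M$ and leaves $0,\dots,M$ in which leaf $i$ has depth at most $\log(1/p_i)+2$. Here key $i$ separates leaves $i-1$ and $i$.*

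**Theorem 4:** *Every lattice with $N$ nodes satisfies*

$$\log\mathrm{seg}(G)\le\tfrac14(\log N)^2+O\big((\log N)^{3/2}\big).$$

**Proof:** Put $\nu=\log N$, $m=\lceil\sqrt\nu\rceil+2$, and $M=2^m$. If $\sigma$ runs from $u$ to $v$, let $\ell$ be its number of arcs and call $S=v-u$ its *span*. We search $\pi_j$ in randomized rounds while $\ell>M$, and then finish with at most $m$ deterministic bisections.

*One round.* Divide the inner nodes of $\sigma$ into consecutive blocks $B_1,\dots,B_M$ as evenly as possible, by a fixed rule. Each block has between $\ell/(2M)$ and $2\ell/M$ nodes. Put $B_0=\{u\}$ and $B_{M+1}=\{v\}$, and let $S_i=\max B_{i+1}-\min B_i$ for $0\le i\le M$.

The $S_i$ with even index sum to at most $S$, as do those with odd index. The Fact therefore applies to

$$p_i=\frac{S_i}{4S}+\frac1{4M}.$$

Descend the resulting tree. At key $i$, query a uniformly random node of $B_i$ and move to the side that is kept. When the remaining leaves are $i,\dots,i'$, the subpath runs from $B_i$ to $B_{i'+1}$, so every query is at an inner node.

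Suppose the round reaches leaf $i$ after $q$ queries. Then $2^q\le4/p_i\le\min(16S/S_i,\,16M)$, and the new subpath lies in $B_i\cup B_{i+1}$. Its span and length satisfy

$$S'\le16\cdot2^{-q}S,\qquad \ell'\le4\ell/M\le64\cdot2^{-q}\ell. \tag{5}$$

*All rounds.* Each round divides the length by at least $M/4\ge2^{\sqrt\nu}$, so there are at most $\sqrt\nu$ rounds. Fix an outcome of the search, and let $h$ be the total number of queries in its rounds.

Consider $S$ and $\ell$ at the start of any round. Apply the span bound in (5) to all earlier rounds, starting from a span below $N$. Apply the length bound to this and all later rounds, ending with a length of at least 1. Multiplying the two results gives

$$S/\ell\le N\cdot64^{\sqrt\nu}\cdot2^{-h}.$$

With $A=\nu+6\sqrt\nu+m+2$, this reads

$$4MS/\ell\le2^{A-h}. \tag{6}$$

*Counting records.* Now guess a record without knowing $j$. Choose its length uniformly from $\{0,\dots,N-1\}$. Starting from the endpoints $(s,t)$, repeatedly choose a uniformly random integer strictly between the current endpoints and a uniformly random side to keep. Give up if no such integer exists. Let $\mu(\rho)$ be the probability of guessing $\rho$, so that $\sum_\rho\mu(\rho)\le1$.

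Let $\Pr_j(\rho)>0$ be the probability that the search on $\pi_j$ produces $\rho$. In a round that starts with values $S$ and $\ell$, the search makes each recorded choice with probability at most $2M/\ell$. The guesser makes it with probability at least $1/(2S)$. By (6), the ratio is at most $2^{A-h}$. Each final bisection contributes a ratio of at most $2N$, and guessing the length contributes $N$. Hence

$$\Pr\nolimits_j(\rho)\le N(2N)^m\,2^{h(A-h)}\mu(\rho)\le N(2N)^m\,2^{A^2/4}\mu(\rho).$$

By the Lemma, no record arises for two values of $j$. Summing over all $j$ and their records gives $T\le N(2N)^m2^{A^2/4}$. The claim follows because $m=O(\sqrt\nu)$ and $A=\nu+O(\sqrt\nu)$. □

**Corollary:** *Over all lattices with at most $N$ nodes, the maximum of $\mathrm{seg}(G)$ is $N^{(1/4+o(1))\log N}$. If the depth is also bounded by a fixed integer $D\ge2$, the maximum is $\Theta(N^{\lceil\log D\rceil})$, with constants depending on $D$.*

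**Proof:** The upper bounds are Theorems 4 and 3. For the lower bounds, let $N$ be large and apply Theorem 2 with

$$n=\left\lfloor\frac{N-2}{2^k(k+1)}\right\rfloor.$$

Taking $k=\lfloor\frac12\log N\rfloor$ gives $(k+1)\log n=\frac14(\log N)^2-O(\log N\log\log N)$. Taking $k=\lceil\log D\rceil-1$ gives depth $2^k+1\le D$ and $n=\Theta(N)$. □

## 5 Practical Aspects

The lattice MERT algorithm remains exact, because its correctness does not use (1). Its stated worst-case running time of $O(|V|\,|E|\log|E|)$ does not hold, since by Theorem 2 its output can be superpolynomial. Our lattices are artificial, and they do not call the reported experiments into question. Each of the following conditions guarantees a small envelope.

**(1) Series-Parallel Lattices:** Suppose $G$ is built from single arcs by series and parallel composition. Then $\mathrm{seg}(G)\le\beta=|E|-|V|+2\le|E|$. Indeed, $\beta=1$ for a single arc. Series composition gives $\beta=\beta_1+\beta_2-1$ and adds the envelopes. Parallel composition gives $\beta=\beta_1+\beta_2$ and takes their minimum. Observation 2 completes the induction. The argument permits parallel arcs, so it covers confusion networks.

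**(2) Shallow Lattices:** If $G$ has depth at most 4 and, as in our definition, no parallel arcs, then $\mathrm{seg}(G)\le|E|$. The case of a single arc is trivial. Otherwise, let the *level* of a node be the largest number of arcs on a path to it from $s$. A node of level at most 1 has only one path from $s$, and a node of level at least 3 has only one path to $t$.

A path that avoids level 2 is thus determined by the arc on which it skips that level. By Observation 2, the paths through a node of level 2 contribute no more segments than that node has incident arcs. No arc is counted twice, which proves the bound. The depth in Theorem 1 is therefore the smallest possible for a counterexample.

**(3) Integer Slopes:** If $G$ has depth $D$ and all $a_\varepsilon$ are integers with $|a_\varepsilon|\le C$, then $\mathrm{seg}(G)\le2CD+1$. The reason is that the segments have distinct integer slopes in $[-CD,CD]$. This covers searches along the axis of a count feature, such as the phrase penalty, but not searches in arbitrary directions.

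## 6 Related Work

Outside machine translation, $\mathrm{seg}(G)$ is studied as parametric shortest path complexity; see (Nemesch et al., 2025) for a survey and (Chillara et al., 2026) for the case of several parameters. The lower bound $N^{\Omega(\log N)}$ is due to (Carstensen, 1983). It was simplified in (Mulmuley and Shah, 2001), and that proof was revised and extended to planar graphs in (Gajjar and Radhakrishnan, 2019), the work closest to ours.

Theorem 2 borrows three ideas from this line of work: reading $\gamma$ digit by digit, encoding a digit as a shift between layers with a quadratic cost, and enforcing choices through widely separated scales. The simplification lies in the induction. The proof in (Gajjar and Radhakrishnan, 2019) joins three recursive graphs and a linking gadget, and tracks nested intervals and the optimal paths from every input node. Ours uses the substitution (3) and tracks one minimizer per integer. It doubles the depth at each step where theirs triples it, which is what lets it reach the constant $1/4$. Their proof also yields planarity and bounds on bit lengths, which we do not address. Their paper further constructs sequences of $n^k$ paths on $2^k$ layers with property (∗), a necessary but not sufficient condition for being realized by affine costs.

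The upper bound $N^{\log N+O(1)}$ is attributed to (Gusfield, 1980), and a similar argument by Dean appears in (Nikolova, 2009). Property (∗) is the expiration, or alternation-free, property of that literature. Our Lemma and Theorem 3 recast their halving argument. We are not aware of an earlier proof of Theorem 4 or of the constant $1/4$. A linear bound for series-parallel graphs is noted in (Correa et al., 2017).

A short argument for (1) is offered in (Dyer, 2013), using inequalities like those in Observation 2. The inequalities are correct. Iterating them, however, counts a shared sublattice once for each use, so they do not give (1) for general lattices.

## 7 Summary

The bound $|E|$ on the size of a lattice envelope is false, and it fails on a lattice with 56 arcs. It holds for series-parallel lattices and, in the absence of parallel arcs, up to depth 4. For general lattices with real affine costs, the worst case on $N$ nodes is $N^{(1/4+o(1))\log N}$ segments. The lower bound follows from one repeated substitution in a quadratic polynomial, and the upper bound from counting the records of a binary search.
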